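# NON-MONOTONE PARALLEL ITERATION: ACCELERATION FOR AFFINE SETS AND FINITE TERMINATION IN THE ABSENCE OF SHARP CORNERS

Claude

*Autonomous unpublished manuscript*

Crombez proposed to interrupt Pierra's parallel projection method every $N$ steps by a long step that gives back a fraction $\alpha$ of the recent progress. His experiments in the plane suggested that this removes the slow convergence caused by bad starting points. We prove three such results for the unchanged algorithm, each valid for every starting point.

For affine sets and any fixed $N$ and $\alpha$, the largest eigenvalue of the problem enters the iteration bound only through a logarithm. For lines in the plane, this lowers the dependence on the condition number $\kappa$ from $\kappa$ to $\log\kappa$. For affine sets in $\mathbb R^m$, parameters chosen according to the spectrum lower it to $\kappa^{1-2^{-m}/5}\log\kappa$. For arbitrary closed convex sets in $\mathbb R^m$, the algorithm stops at a feasible point if the intersection has interior and no corner sharper than an explicit threshold depending only on $\alpha$. For fixed $N$, this threshold is asymptotically sharp as $\alpha\to1$. Two half-planes show that, with fixed parameters, slow convergence remains possible for general convex sets.

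*Keywords:* convex feasibility problems, parallel projections, non-monotone iteration, finite termination, steepest descent

*AMS Subject Classification:* 65K05, 65B99, 65F10, 90C25

## 1. INTRODUCTION

Given closed convex sets $C_1,\dots,C_n$ in $\mathbb R^m$ with nonempty intersection $C^*$, the convex feasibility problem asks for a point of $C^*$. Projection methods approach it through the projections $P_j$ onto the single sets; see [4] for a survey. In the parallel method of Pierra [16], called PAR below, the $n$ projections are averaged and the resulting move is extrapolated up to a hyperplane that separates the current point from $C^*$. Every step brings the iterate closer to every point of $C^*$. When the sets meet at a small angle, however, some starting points lead to a long zigzag.

Crombez [5] attributed this to the monotone behaviour of the method. He let $N-1$ steps of PAR be followed by one long step, which may increase the squared distance to $C^*$ by $\alpha$ times the sum of their squared lengths, where $0<\alpha<1$. His aim was an acceptable speed from every starting point. He proved convergence, but the evidence for speed consisted of two numerical examples in the plane. A sequential version is given in [6]. We know of no later proof that the algorithm of [5] improves on PAR.

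We determine several situations in which that aim is reached, and one in which it is not. For affine sets, let $\sigma_1>\dots>\sigma_d$ be the distinct positive eigenvalues of the average of the projectors onto their normal spaces, and put $\kappa=\sigma_1/\sigma_d$. From its worst starting point, PAR needs of the order of $\kappa\log(1/\varepsilon)$ steps to reduce the error by a factor $\varepsilon$. For Crombez's algorithm we obtain the following.

– For affine sets and any fixed $N$ and $\alpha$, the factor $\kappa$ may be replaced by $(\sigma_2/\sigma_d)\log(2\kappa)$, for every starting point (Theorem 1). In the plane, $\sigma_2/\sigma_d=1$.

– For affine sets, with $N$ and $\alpha$ chosen according to the spectrum, it may be replaced by $\kappa^{1-2^{-d}/5}\log(2\kappa)$, again for every starting point (Theorem 2). Here $d\le m$.

– For arbitrary closed convex sets, put
$$\rho_*=\frac{1-\alpha^{1/4}}{1+\alpha^{1/4}},\tag{1}$$
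and let $\rho>\rho_*$. If $C^*$ contains a ball of radius $r$ and we start within distance $r/\rho$ of its centre, the algorithm reaches $C^*$ exactly. The number of long steps has a bound depending only on $m,n,\alpha,\rho$. It follows that the algorithm terminates from every starting point when $C^*$ has interior and no corner that is too sharp (Theorem 3).

The last result covers the first example of [5]. For fixed $N$, the threshold (1) is asymptotically sharp as $\alpha\to1$. On the other hand, for fixed parameters and two half-planes meeting at a small angle, there are starting points from which the algorithm gains at most a constant factor over PAR.

For affine sets, PAR is steepest descent in other variables, and its zigzag was analysed by Akaike [1]. Relaxation as a remedy is studied in [17]. Rules that reuse earlier steepest descent coefficients, such as that of [3], can be very fast, but they do not leave the worst zigzag orbit; compare [13]. Long steps prescribed from spectral information are known to exploit gaps in the spectrum [11, 15], and occasional Polyak steps accelerate gradient descent under fourth-order growth [7]. Prescribed long steps also accelerate gradient descent on all smooth convex functions [2], with an exponent that is optimal for prescribed steps [10]. None of these results covers the rule of [5], which uses no spectral information once $N$ and $\alpha$ are fixed. For solving linear systems as such, conjugate gradients remain faster than the bounds proved here.

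The closest predecessors of Theorem 3 concern linear inequalities. Motzkin and Schoenberg [14] proved finite termination of the reflection method for full-dimensional polyhedra. Goffin [8] extended this to relaxation coefficients near 2, with a threshold depending on the corners. We borrow their idea of comparing the distance to the limit with the progress in an interior direction. For nonpolyhedral sets, termination is usually forced by adding a prescribed sequence of overshoots [12]. No such sequence is used here.

Section 2 describes the algorithm. Section 3 treats affine sets, Section 4 general convex sets, and Section 5 contains the examples.

## 2. DESCRIPTION OF THE ALGORITHM

**2.1.** For $x\in\mathbb R^m$ put
$$g=\frac1n\sum_{j=1}^n(x-P_jx),\qquad q=\frac1n\sum_{j=1}^n|x-P_jx|^2 .$$
For $z\in C^*$ we have $\langle x-P_jx,P_jx-z\rangle\ge0$, and so $\langle g,x-z\rangle\ge q$. Hence $g\ne0$ when $x\notin C^*$, and we may define
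$$u=\frac g{|g|},\qquad s=\frac q{|g|}.$$
Since $|g|^2\le q$, we have $s\ge\sqrt q$. A step of PAR replaces $x$ by $x-su=x-\lambda g$, where $\lambda=q/|g|^2$. In this notation the algorithm of [5] reads as follows.

**Algorithm.** Fix integers $J>N>2$ and a number $0<\alpha<1$. If $x_k\in C^*$, stop; the sequence is then regarded as constant. Otherwise compute $u$ and $s$ at $x_k$.

(i) *Ordinary step.* If $k\notin\{J,J+N,J+2N,\dots\}$, put $x_{k+1}=x_k-su$.

(ii) *Long step.* For the other $k$, let $M$ be the sum of the squared lengths of the preceding $N-1$ steps, and put
$$x_{k+1}=x_k-\bigl(s+\sqrt{s^2+\alpha M}\,\bigr)u .$$

For $p\ge0$, *period* $p$ starts at the index $J+1+(p-1)N$. It consists of $N-1$ ordinary steps and one long step, and $M_p$ denotes its value of $M$. A period is *complete* if all its steps are carried out.

**Lemma 1.** Let $z\in C^*$, and let $R_p$ be the distance from $z$ to the first point of period $p$. For $x\notin C^*$ put
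$$\delta=\langle u,x-z\rangle-s=\frac1{n|g|}\sum_j\langle x-P_jx,P_jx-z\rangle\ge0 .\tag{2}$$
An ordinary step lowers $|x-z|^2$ by $s^2+2s\delta$. For a complete period,
$$R_{p+1}^2=R_p^2-(1-\alpha)M_p-2\sum\ell\,\delta ,\tag{3}$$
where the sum runs over its steps and $\ell$ is the length of the step. All iterates from the start of period $p$ onwards lie within distance $R_p$ of $z$.

**Proof.** A step of length $\ell$ changes $|x-z|^2$ by $\ell^2-2\ell s-2\ell\delta$. The quantity $\ell^2-2\ell s$ equals $-s^2$ for an ordinary step and $\alpha M$ for a long step. □

**2.2.** Suppose now that the sets are affine. Let $z$ be the point of $C^*$ nearest to $x_0$, and write $e=x-z$. Let $A$ be the average of the orthogonal projectors onto the normal spaces of the $C_j$. Then
$$g=Ae,\qquad q=\langle Ae,e\rangle,\qquad s=\langle u,e\rangle,\qquad\delta=0 .$$
The error $e$ stays in the range of $A$, so $|e|$ is the distance to $C^*$. If $d=1$, one step solves the problem, and we therefore assume $d\ge2$. From $|g|^2\le\sigma_1q$ we get
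$$|e|^2\ge s^2\ge q/\sigma_1\ge|e|^2/\kappa .\tag{4}$$

Let $e=v+w$, with $v$ and $w$ in the eigenspaces of $\sigma_1$ and $\sigma_d$, and $\sigma_1|v|^2=\sigma_d|w|^2$. Then $\lambda=2/(\sigma_1+\sigma_d)$, and every step of PAR multiplies both $|v|$ and $|w|$ by $(\kappa-1)/(\kappa+1)$. On this classical orbit, PAR needs at least $\frac12(\kappa-1)\log(1/\varepsilon)$ steps.

The next lemma says that the length of a step is passed on to the following step, as long as the two directions are nearly collinear.

**Lemma 2.** Let the sets be affine, and let primes denote the values after one step, with $e'\neq0$.

(i) After an ordinary step, $s'=s\,|\langle u,u'\rangle|\le s$.

(ii) After a long step, $s'\ge\sqrt{s^2+\alpha M}\;|\langle u,u'\rangle|$.

**Proof.** Put $\bar e=e-su$. Then $\bar e\perp Ae$, and by symmetry $A\bar e\perp e$.

(i) Here $e'=\bar e$, so $u'\perp e$ and $s'=\langle u',e-su\rangle=-s\langle u',u\rangle$.

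(ii) Here $e'=\bar e-tu$ with $t=\sqrt{s^2+\alpha M}$. We have $s\langle A\bar e,u\rangle=-\langle A\bar e,\bar e\rangle\le0$, which gives $\langle Ae',\bar e\rangle\ge0$. Also $\langle Ae',e\rangle=-t|g|<0$. Hence $s\langle u',u\rangle=\langle u',e-\bar e\rangle\le0$, and
$$s'=\langle u',\bar e\rangle-t\langle u',u\rangle\ge t\,|\langle u,u'\rangle| .\qquad\square$$

## 3. SPEED OF CONVERGENCE FOR AFFINE SETS

In this section the sets are affine, so that (3) becomes
$$R_{p+1}^2=R_p^2-(1-\alpha)M_p .\tag{5}$$
The error is zero once the algorithm stops, so we need only consider periods throughout which it is nonzero. Within a period, a subscript $j=0,\dots,N-1$ refers to the point reached after $j$ ordinary steps.

**3.1.** We first let $N$ and $\alpha$ be arbitrary. Put
$$K=\frac{\sigma_2}{\sigma_d},\qquad B=1+\alpha(N-1),\qquad\beta=\frac{\log B}{16N},\qquad\eta=\frac\beta{2K}.$$
Call period $p$ *slow* if $M_p<\eta R_p^2$. We show that the step length grows geometrically during slow periods, so that they cannot follow one another for long.

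Each step multiplies the component of $e$ in the eigenspace of $\sigma_1$ by a scalar. That component therefore stays on a fixed line. Let $u^\perp$ be the part of $u$ orthogonal to this line. Then
$$|u^\perp|^2\le\frac{\sigma_2q}{|g|^2}=\frac{\sigma_2s^2}{q}\le\frac{Ks^2}{|e|^2}.\tag{6}$$
In a slow period, Lemma 2(i) gives $s_j^2\le s_0^2\le M_p<\eta R_p^2$, while $|e_j|^2\ge R_p^2-M_p\ge R_p^2/2$. So $|u_j^\perp|^2\le\beta$ for all $j$. Any two unit vectors with this property have an inner product of modulus at least $1-2\beta$.

Suppose that periods $p$ and $p+1$ are both slow, and let $s_0'$ be the length of the first step of the latter. By Lemma 2, $s_j\ge(1-2\beta)^js_0$, and
$$s_0'^2\ge(1-2\beta)^2\,(s_{N-1}^2+\alpha M_p)\ge(1-2\beta)^{2N}B\,s_0^2\ge\sqrt B\,s_0^2 .$$
The last inequality follows from $1-2\beta\ge\exp(-4\beta)$.

By (4), the ratio $s_0^2/R_p^2$ always lies in $[1/\kappa,1]$, and $R_p$ decreases. Thus $l$ consecutive slow periods force $B^{(l-1)/2}\le\kappa$. Among any $\lfloor2+2\log\kappa/\log B\rfloor$ consecutive periods, one is therefore not slow. By (5), it multiplies $R_p^2$ by at most $1-(1-\alpha)\beta/(2K)$. We have proved the following result.

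**Theorem 1.** For every $N>2$ and $0<\alpha<1$ there is a constant $c(N,\alpha)$ with the following property. For affine sets with nonempty intersection and $d\ge2$, in any dimension, for every starting point and every $0<\varepsilon<1$, we have $\operatorname{dist}(x_k,C^*)\le\varepsilon\operatorname{dist}(x_0,C^*)$ whenever
$$k\ge J+c(N,\alpha)\,\frac{\sigma_2}{\sigma_d}\,\log(2\kappa)\,\log\frac2\varepsilon .$$

**3.2.** Theorem 1 gains nothing when $\sigma_2$ is comparable with $\sigma_1$. In that case a second mechanism is available for $\alpha$ near 1. The ordinary steps recover what the long step has put into the rapidly decaying components, and the next long step spends this amount again, together with the new progress.

Multiplying $A$ by a positive constant changes neither $u$ nor $s$, so we take $\sigma_1=1$. Then $|g|\le s$. Fix $i<d$ and put
$$K_1=\frac{\sigma_1}{\sigma_i},\qquad K_2=\frac{\sigma_{i+1}}{\sigma_d},\qquad L=\lceil2K_1\log(2\kappa)\rceil,\qquad\eta=\frac1{64}\min\Bigl\{1,\frac L{K_2}\Bigr\}.$$
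Let $T$ be the least integer with $T\ge2$ and $\sqrt L\,T^{5/2}\ge41\eta\kappa$. We choose
$$N=2L+1,\qquad\alpha=1-1/T.\tag{7}$$
A period is again called slow if $M_p<\eta R_p^2$, with the present $\eta$.

Write $e=v+w$, where $v$ belongs to the eigenvalues $\sigma_1,\dots,\sigma_i$ and $w$ to the remaining ones. Then
$$|v|^2\le K_1q\le K_1s^2 .\tag{8}$$
A step $e'=e-hAe$ satisfies
$$|w|^2-|w'|^2=2h\langle Aw,w\rangle-h^2|Aw|^2,\qquad|Aw|^2\le\sigma_{i+1}\langle Aw,w\rangle .\tag{9}$$
For period $p$, put
$$Y_p=|v_0|^2,\qquad\Pi=|w_0|^2-|w_{2L}|^2,\qquad\xi_p=\frac{\kappa Y_p}{\sqrt L\,R_p^2}.$$
The argument has three parts:

(i) In a slow period, $\Pi\ge Ls_{2L}^2/2$.

(ii) In a slow period, $M_p\ge\frac23Y_p$ and $\xi_{p+1}\ge\alpha\xi_p+\frac13\max\{\xi_p,1\}^{1/3}$.

(iii) The sum of $M_p/R_p^2$ over any $2T$ consecutive periods is at least $\eta$.

In the first two proofs we drop the subscript $p$.

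**Proof of (i).** An ordinary step never increases $|w|$. For $\lambda\le K_1$ this follows from (9). For $\lambda>K_1$ we have $|v|\le K_1|g|\le s$, and so $|w'|^2\le|e|^2-s^2\le|w|^2$.

Put $S_j=s_j^2+\dots+s_{2L-1}^2=|e_j|^2-|e_{2L}|^2$. By the preceding remark and (8),
$$S_j\le K_1s_j^2+\Pi .$$
Suppose that $S_j>2\Pi$ for all $j<L$. Then $S_{j+1}\le(1-1/(2K_1))S_j$ for these $j$, whence $S_L\le M/(2\kappa)<R^2/(2\kappa)$. This is impossible, because $|e_L|^2\ge R^2/2$ and (4) give $S_L\ge s_L^2\ge R^2/(2\kappa)$. So $S_j\le2\Pi$ for some $j<L$. By Lemma 2(i), $S_j\ge Ls_{2L}^2$.

**Proof of (ii).** Let $s,g,q,v,w$ now denote the values at the point $j=2L$, where the long step begins. By (4) and Lemma 2(i),
$$\frac{R^2}{2\kappa}\le s^2\le\frac M{2L}.\tag{10}$$
As $L\ge K_1$, it follows from (8) that $|v|^2\le M/2$. Therefore $|w|^2\ge R^2-\frac32M\ge R^2/2$. The identity $M=Y-|v|^2+\Pi$ gives
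$$\tfrac23Y\le M\le Y+\Pi .\tag{11}$$

The length $\ell$ of the long step satisfies $\sqrt{\alpha M}\le\ell\le2\sqrt M$, and its coefficient is $h=\ell/|g|\ge\ell/s$. Since $q\ge\sigma_dR^2/2$, we obtain
$$2h\langle Aw,w\rangle\ge\frac{\sqrt{\alpha M}\,R^2}{\kappa s},\qquad h^2|Aw|^2\le\frac{\ell^2\sigma_{i+1}s^2}{q}\le8\eta K_2s^2\le\frac{Ls^2}8\le\frac\Pi4 .$$
By (5) and (9), the value of $Y$ in the next period is
$$Y'=Y+\Pi-(1-\alpha)M+2h\langle Aw,w\rangle-h^2|Aw|^2 .$$
Using (11), part (i) and $\alpha\ge\frac12$, we find
$$Y'\ge\alpha Y+\frac{Ls^2}8+\frac{\sqrt{\alpha M}\,R^2}{\kappa s}\ge\alpha Y+\Bigl(\frac{LMR^4}{16\kappa^2}\Bigr)^{1/3},$$
where the last step is the inequality $a+b\ge(ab^2)^{1/3}$. Since $R_{p+1}\le R_p$, this yields
$$\xi_{p+1}\ge\alpha\xi_p+\Bigl(\frac{\kappa M}{16\sqrt L\,R^2}\Bigr)^{1/3}.$$
By (10) and (11), $\kappa M/(\sqrt L\,R^2)\ge\frac23\max\{\xi_p,1\}$. As $24<27$, the assertion follows.

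**Proof of (iii).** We may assume that all $2T$ periods are slow. After the first of them, $\xi\ge\frac13$. If $\xi_p\ge t^{3/2}/27$ with $1\le t\le T$, then (ii) gives
$$\xi_{p+1}\ge\Bigl(1-\frac1T\Bigr)\frac{t^{3/2}}{27}+\frac{t^{1/2}}9\ge\frac{t^{3/2}+2t^{1/2}}{27}\ge\frac{(t+1)^{3/2}}{27}.$$
Hence $\xi_p\ge T^{3/2}/27$ in each of the last $T$ periods. For these, (11) gives $M_p/R_p^2\ge\sqrt L\,T^{3/2}/(41\kappa)$. Their sum is at least $\eta$ by the choice of $T$. □

By (iii) and (5), any $2T$ consecutive periods multiply $R_p^2$ by at most $\exp(-\eta/T)$. The error is thus reduced by a factor $\varepsilon$ within $J+O(LT^2\eta^{-1}\log(2/\varepsilon))$ steps. From $T\le2+(41\eta\kappa/\sqrt L)^{2/5}$ we get
$$LT^2/\eta=O\bigl(L/\eta+\kappa^{4/5}L^{2/5}(L/\eta)^{1/5}\bigr).$$
Here $L/\eta=64\max\{L,K_2\}$ and $K_1+K_2\le2\kappa$. The right-hand side is therefore $O(\Gamma_i\log(2\kappa))$, where
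$$\Gamma_i=\kappa^{4/5}\,K_1^{2/5}\,(K_1+K_2)^{1/5}.\tag{12}$$

There is always an index for which $\Gamma_i$ is smaller than $\kappa$ by a power, up to a constant. Put $t_j=\log(\sigma_1/\sigma_j)$ and $b=2^{-d}\log\kappa$. As long as $t_{j+1}<2t_j+b$ for successive $j$, starting from $t_1=0$, we have $t_{j+1}<(2^j-1)b$. Since $t_d=2^db$, there is a first $i<d$ with $t_{i+1}\ge2t_i+b$, and it satisfies $t_i\le(2^{d-2}-1)b$. For this $i$, both $K_1^2K_2$ and $K_1^3$ are at most $\kappa\exp(-b)$. Collecting these facts, we arrive at our second theorem.

**Theorem 2.** There is an absolute constant $c$ with the following property. Let the sets be affine, with nonempty intersection and $d\ge2$. Let $i<d$, and choose $N$ and $\alpha$ by (7). For every starting point and every $0<\varepsilon<1$, we have $\operatorname{dist}(x_k,C^*)\le\varepsilon\operatorname{dist}(x_0,C^*)$ whenever
$$k\ge J+c\,\Gamma_i\,\log(2\kappa)\,\log\frac2\varepsilon .$$
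For at least one $i$, we have $\Gamma_i\le2\kappa^{1-2^{-d}/5}$.

In particular, if the spectrum consists of two clusters with $K_1$ and $K_2$ bounded, the power of $\kappa$ is $4/5$ in every dimension.

## 4. FINITE TERMINATION FOR GENERAL CONVEX SETS

The sets are now arbitrary closed convex sets. Let $0<\rho\le1$. Suppose that $C^*$ contains the closed ball $B(y,r)$, with $r>0$, and that period $0$ starts within distance $r/\rho$ of $y$. By Lemma 1, all later iterates lie within that distance as well. We proceed in four parts:

(i) The iterates converge geometrically to a point $z\in C^*$, along a path whose remaining length is controlled by the distance to $z$.

(ii) The last term of (3) is small in all but a bounded number of periods.

(iii) If arbitrarily long runs are possible, a certain system of relations between numbers has a solution.

(iv) This system has no solution when $\rho>\rho_*$.

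**Proof of (i).** Let $x\notin C^*$ be an iterate. Put $d_j=|x-P_jx|$, and let $\bar d$ and $\hat d$ be the mean and the maximum of the $d_j$. For $d_j>0$ put $\nu_j=(x-P_jx)/d_j$. Since $y+r\nu_j\in C_j$, we have $\langle\nu_j,x-y\rangle\ge r$. Thus $\langle g,x-y\rangle\ge r\bar d\ge r|g|$, and
$$\langle u,x-y\rangle\ge r,\qquad|g|\ge\rho\,\bar d .\tag{13}$$

We next use a standard estimate, going back to [9]. For each $j$, the point $(rx+\hat dy)/(r+\hat d)$ is a convex combination of $P_jx$ and a point of $B(y,r)$. So it lies in $C^*$, and $\operatorname{dist}(x,C^*)\le\hat d/\rho$. Consequently
$$s^2\ge q\ge\frac{\rho^2}n\operatorname{dist}(x,C^*)^2 .$$
Let $D_p$ be the distance to $C^*$ at the start of period $p$. Lemma 1, applied to the nearest point of $C^*$, gives
$$D_{p+1}\le\theta D_p,\qquad\theta=\sqrt{1-(1-\alpha)\rho^2/n}.\tag{14}$$
It also shows that all later iterates lie within $D_p$ of that nearest point. Hence the sequence converges to some $z\in C^*$. From now on $R_p$ and $\delta$ refer to this $z$. We have $D_p\le R_p\le2D_p$, so that
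$$R_{p+l}\le2\theta^lR_p,\qquad R_p\le2\theta^pr/\rho .\tag{15}$$

Let $0<\varepsilon\le\frac12$, and suppose that $R_p\le\varepsilon r$. By (13), every step from period $p$ onwards has $\langle u,z-y\rangle\ge(1-\varepsilon)r$. For an iterate $x_k$ of period $p$, the vector $x_k-z$ is the sum of the vectors $\ell u$ over all steps from $x_k$ on. Taking the inner product with $z-y$, whose norm is at most $r/\rho$, we get
$$(1-\varepsilon)\rho\sum\ell\le|x_k-z| .\tag{16}$$
Apply this at the point where the long step of period $p$ begins. There $|x_k-z|^2\le R_p^2-M_p$. The long step has length at least $\sqrt{\alpha M_p}$, and a complete period $i$ has total length at least $(1+\sqrt\alpha)\sqrt{M_i}$. So, if periods $p,\dots,p'$ are complete,
$$(1-\varepsilon)\rho\Bigl(\sqrt{\alpha M_p}+(1+\sqrt\alpha)\sum_{i=p+1}^{p'}\sqrt{M_i}\Bigr)\le\sqrt{R_p^2-M_p}.\tag{17}$$

**Proof of (ii).** Call period $p$ *exceptional* if one of its steps starts at a point $x$ such that, for some $j$ with $d_j>0$,
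$$\langle\nu_j,P_jx-z\rangle>\varepsilon R_p .$$
Choose an integer $l\ge1$ with $2\theta^l\le\varepsilon/2$. Let $p<p'$ be exceptional periods with the same $j$ and with $p\equiv p'\pmod l$. Denote the corresponding projections by $\pi,\pi'$ and the unit normals by $\nu,\nu'$. Since $\pi\in C_j$, (15) gives
$$\langle\nu',\pi-z\rangle\le\langle\nu',\pi'-z\rangle\le R_{p'}\le\varepsilon R_p/2 .$$
But $\langle\nu,\pi-z\rangle>\varepsilon R_p$ and $|\pi-z|\le R_p$. Hence $|\nu-\nu'|>\varepsilon/2$.

By comparison of volumes, at most $(1+4/\varepsilon)^m$ unit vectors can be pairwise so far apart. There are therefore at most $nl(1+4/\varepsilon)^m$ exceptional periods.

In any other period, (2) and (13) give $\delta\le\varepsilon R_p/\rho$. If that period is complete and $R_p\le\varepsilon r$, then (3) and (16) yield
$$0\le R_p^2-R_{p+1}^2-(1-\alpha)M_p\le4\varepsilon R_p^2/\rho^2 .\tag{18}$$

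**Proof of (iii).** Fix $m,n,\alpha,\rho$. Suppose that the number of complete periods is unbounded as the sets, the ball, $N$ and the starting point vary.

Let $t\ge2$ be an integer and $\varepsilon=1/t$. By (15) and (ii), some run contains $t$ consecutive complete periods that are not exceptional and satisfy $R_p\le\varepsilon r$. Renumber these periods from $0$, and rescale so that $R_0=1$. All their numbers $R_p$ and $M_p$ then lie in $[0,1]$.

Let $t\to\infty$ along a diagonal subsequence. By (15), (17) and (18), the limiting sequences satisfy
$$R_0=1,\qquad R_p\to0,\qquad0\le M_p\le R_p^2,\qquad R_{p+1}^2=R_p^2-(1-\alpha)M_p,\tag{19}$$
and, for all $p$,
$$\rho\Bigl(\sqrt{\alpha M_p}+(1+\sqrt\alpha)\sum_{i>p}\sqrt{M_i}\Bigr)\le\sqrt{R_p^2-M_p}.\tag{20}$$

**Proof of (iv).** Assume (19) and (20). All $R_p$ are positive, because $R_{p+1}^2\ge\alpha R_p^2$. Put
$$a=\sqrt\alpha,\qquad\tau=\sup_p\frac{\sqrt{M_p}}{R_p}\in(0,1],\qquad\omega=\sqrt{1-(1-\alpha)\tau^2}\in[a,1).$$
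Then $R_{i+1}\ge\omega R_i$, and
$$(1+\omega)R_i(R_i-R_{i+1})\le(1-\alpha)M_i\le\frac{1-\omega^2}{\tau}R_i\sqrt{M_i}.$$
So $\sqrt{M_i}\ge\tau(R_i-R_{i+1})/(1-\omega)$, and summation gives
$$\sum_{i>p}\sqrt{M_i}\ge\frac{\tau\omega}{1-\omega}R_p .$$
Insert this in (20), divide by $R_p$, and let $\sqrt{M_p}/R_p$ approach its supremum. The result is
$$\rho\,\tau\,\frac{a+\omega}{1-\omega}\le\sqrt{1-\tau^2}.$$
Since $(1-\tau^2)/\tau^2=(\omega^2-a^2)/(1-\omega^2)$, it follows that
$$\rho^2\le\frac{(\omega-a)(1-\omega)}{(\omega+a)(1+\omega)}=\frac{1+a-(\omega+a/\omega)}{1+a+(\omega+a/\omega)}\le\Bigl(\frac{1-\sqrt a}{1+\sqrt a}\Bigr)^2=\rho_*^2 .\qquad\square$$

For $\rho>\rho_*$, the number of periods therefore has a bound depending only on $m,n,\alpha,\rho$. Any period may take the role of period $0$, and this lets us dispense with the condition on the starting point. Suppose that
$$\text{for each }z\in C^*\text{ there is a ball }B(y,r)\subset C^*\text{ with }r>\rho_*|z-y| .\tag{21}$$
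A bounded set of starting points lies in a closed ball $W$ centred at an interior point of $C^*$. The iterates, and their nearest points in $C^*$, stay in $W$. By (21), the compact set $C^*\cap W$ is covered by finitely many open sets of the form $\{x:|x-y|<r/\rho\}$, with $B(y,r)\subset C^*$ and $\rho_*<\rho\le1$. Estimate (14) holds for every positive $\rho$, so $D_p\to0$ uniformly for starting points in $W$. After a bounded number of periods, a period thus starts in one of these open sets, and the bound applies. This proves the following theorem.

**Theorem 3.** Let $C_1,\dots,C_n$ be closed convex sets in $\mathbb R^m$ with nonempty intersection $C^*$. Let $J>N>2$ and $0<\alpha<1$, and let $\rho_*$ be given by (1).

(i) For $\rho_*<\rho\le1$ there is an integer $P$, depending only on $m,n,\alpha,\rho$, with the following property. If $B(y,r)\subset C^*$ and $|x_0-y|\le r/\rho$, then $x_k\in C^*$ for some $k\le J+NP$.

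(ii) If $C^*$ satisfies (21), the algorithm reaches $C^*$ in finitely many steps from every starting point. The number of steps is bounded on every bounded set of starting points.

In the plane, (21) says that $C^*$ has interior points and that the interior angle at each boundary point exceeds $2\arcsin\rho_*$. For the value $\alpha=0.9$ used in [5], $\rho_*\approx0.0132$, and this angle is about $1.51^\circ$.

**Remark on variable periods.** The proof never uses that the periods have equal length, but only that each contains an ordinary step. The same bound on the number of periods therefore holds when the moments of interruption are chosen during the run, as suggested in [5].

## 5. EXAMPLES AND CONCLUDING REMARKS

Our first example is the first example of [5]. The sets are the twelve unit disks with centres $c_j=(\cos\frac{j\pi}{12},\sin\frac{j\pi}{12})$, $j=1,\dots,12$. Thus $C_j=\{x:|x|^2\le2\langle x,c_j\rangle\}$. Every $c_j$ is a combination of $c_1$ and $c_{12}$ with nonnegative coefficients whose sum is at least 1, so $C^*=C_1\cap C_{12}$. With $y=(c_1+c_{12})/2$,
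$$B\bigl(y,1-\cos\tfrac\pi{24}\bigr)\subset C^*\subset B\bigl(y,\sin\tfrac\pi{24}\bigr).$$
The ratio of the two radii is $\tan\frac\pi{48}>0.065$, so (21) holds for $\alpha=0.9$. The termination observed in [5] for eight starting points therefore occurs for every starting point.

The second example is a narrow corridor of any dimension. Take hyperplanes through a common point, with normals $a+tb_j$. Here $a$ is a unit vector, and the $b_j\perp a$ affinely span $a^\perp$. As $t\to0$, the largest eigenvalue of $A$ tends to 1. A Schur complement shows that the others, divided by $t^2$, tend to the eigenvalues of the covariance matrix of the $b_j$ on $a^\perp$, which are positive. So $\sigma_2/\sigma_d$ stays bounded. To halve the error, PAR needs of the order of $t^{-2}$ steps from its worst starting point. By Theorem 1, Crombez's algorithm with any fixed parameters needs $O(\log(1/t))$ steps from every starting point.

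The third example shows the limits of the method. Take two half-planes whose intersection is a sector with vertex $0$ and opening $\gamma<\pi/2$, and start at a nonzero point on an edge of the opposite sector. At a point that violates only one constraint, the ordinary step is the projection onto that half-plane. PAR therefore alternates between the two edges and multiplies $|x|$ by $\cos\gamma$ at each step. It never terminates.

Suppose that a period starts at radius $R$, at an angle $\psi\in[\gamma,\pi/2)$ from the edge onto which it first projects. Its long step begins at radius $\tilde R=R\cos\psi\cos^{N-2}\gamma$, with $s=\tilde R\sin\gamma$ and $M=R^2-\tilde R^2$. This step crosses the other edge perpendicularly at radius $\tilde R\cos\gamma$, and continues for a length $\sqrt{s^2+\alpha M}$. It ends at a point that again violates only one constraint. Hence $\psi_0=\gamma$ and $\psi_{p+1}=\Psi(\psi_p)$, where
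$$\Psi(\psi)=\gamma+\arctan\sqrt{\tan^2\gamma+\alpha\sec^2\gamma\,\bigl(\sec^2\psi\,\sec^{2N-4}\gamma-1\bigr)} .$$
The function $\Psi$ is increasing. The algorithm terminates exactly when some $\psi_p\ge\pi/2$, because the next projection then lands in $C^*$. Three conclusions follow.

– *The threshold (1) is asymptotically sharp.* Fix $N$ and $0<c<\frac14$, put $\gamma=c\log(1/\alpha)$, and let $\alpha\to1$. Then
$$\Psi(\tfrac\pi4)=\tfrac\pi4+\gamma-\tfrac14\log(1/\alpha)+O(\gamma^2)<\tfrac\pi4 ,$$
so the algorithm never terminates. For any $\rho<\sin(\gamma/2)$, a large ball inscribed in the sector satisfies $|x_0-y|\le r/\rho$. Moreover $\rho_*=\tanh(\frac18\log(1/\alpha))$, so $\sin(\gamma/2)/\rho_*\to4c$. Thus Theorem 3 becomes false if $\rho_*$ is multiplied by any constant smaller than 1.

– *Fixed parameters do not remove slow convergence.* Fix $N$ and $\alpha$, and let $\gamma\to0$. For fixed $b$, the ratio $\Psi(b\gamma)/\gamma$ tends to $1+\sqrt{1+\alpha(b^2+N-2)}$, which is less than $b$ when $b$ is large. Then $\psi_p\le b\gamma$ for all $p$, and $M_p/R_p^2=O(\gamma^2)$. As with PAR, halving the distance takes of the order of $\gamma^{-2}$ steps.

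– *Taking $\alpha$ close to 1 gives a quadratic gain.* The derivative of $t\mapsto\arctan(\exp t)$ is at most $\frac12$, so
$$\Psi(\psi)\ge\gamma+\arctan(\sqrt\alpha\tan\psi)\ge\psi+\gamma-\tfrac14\log(1/\alpha).$$
If $\log(1/\alpha)\le2\gamma$, the algorithm terminates within $1+\pi/\gamma$ periods.

Two quantitative questions remain open. The integer $P$ of Theorem 3 comes from a compactness argument, and we have no explicit value for it. The gain in the exponent in Theorem 2 decreases exponentially with $d$. We do not claim that it is optimal, and we do not know whether suitable parameters give a gain in the exponent that is independent of the dimension.
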